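# Minimax Identification of Wiener Systems with N Monotone Branches

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We find the minimax rate for recovering the characteristic of a Wiener system that need not be invertible. An exponentially stable continuous-time linear part is driven by white Gaussian noise, independent Gaussian noise enters before the nonlinearity, and the output is read $n$ times without further error. The correlation $\rho$ between the inner signal and a fixed average of the input is bounded away from zero and one. The characteristic has at most $N$ monotone branches and $p$ bounded derivatives. The optimal worst-case rate, in probability and uniformly on a bounded interval, is $n^{-\min(1/2,\,p/\nu)}$. For $N=1,2,3,\dots$, the number $\nu$ equals $2,3,6,7,10,11,\dots$ if $\rho$ is known, and $2,3,8,9,12,13,\dots$ if it is not. The lower bound holds even if the whole input is observed and the reading instants are chosen adaptively.**

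*Keywords*— **System identification, Wiener system, nonparametric identification, minimax lower bound, Markov moment problem.**

## I. Introduction

Greblicki [1] recovered an invertible Lipschitz characteristic of a continuous-time Wiener system by regressing the input on the output. Under additional smoothness, he obtained the rate $T^{-1/3}$ for a record of length $T$. Less is known when invertibility fails and noise acts before the nonlinearity. In discrete time, kernel regression recovers the invertible part of the characteristic [2], and inversion of the Weierstrass transform is consistent for polynomials [3]. General regression with Gaussian errors in the variables has logarithmic rates [4].

This paper determines how far invertibility can be relaxed, and at what cost. We bound only the number of monotone branches and the derivatives, so turning points may be arbitrarily close. We count observations by the number of output readings, prove a lower bound for all algorithms, and give an algorithm attaining it. For Lipschitz characteristics, the exponent $1/3$ is optimal when one turning point is allowed. With two turning points and an unknown linear part, the best exponent is $1/8$. We know of no earlier determination of these minimax rates.

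The closest results come from two other areas. For normal location mixtures with $N$ components, the optimal rates are $n^{-1/(4N-2)}$ for known variance [5] and $n^{-1/(4N)}$ for unknown variance [6]. From those papers we borrow moment matching and minimum distance fitting. The recovery of a union of intervals from its moments is the Markov moment problem [7]. Its Hölder stability was studied in [8], [9] by testing against a polynomial that changes sign on the boundary of the set, and we use the same device. Our problem requires, in addition, sharp local inequalities under a Gaussian blur of unknown width, and moment matching for a whole nested family of sets.

## II. Identification Problem

The input $U$ is white Gaussian noise of unit intensity. The linear part has output $W(t)=\int_0^\infty k(u)U(t-u)\,du$. Reading the system at distinct instants $t_1,\dots,t_n$ gives

$$Y_i=m(V_i),\qquad V_i=W(t_i)+Z_i,$$

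where the $Z_i$ are independent $\mathcal N(0,\sigma_Z^2)$ variables, independent of $U$. This is the meaning we give to the white disturbance of finite variance in [1], since a process with a Dirac covariance cannot be passed through a nonlinearity.

The scale of the inner signal is arbitrary, and we fix it by $\int_0^\infty k^2+\sigma_Z^2=1$. For a fixed $\kappa\in(0,1/4]$, we assume

$$|k(t)|\le\kappa^{-1}e^{-\kappa t},\qquad \kappa\le\rho\le1-\kappa,\qquad\text{where }\rho=\int_0^1k(t)\,dt. \tag{1}$$

With $X_i=\int_{t_i-1}^{t_i}U(t)\,dt$, the variables $X_i,V_i$ are standard normal with correlation $\rho$. The lower bound on $\rho$ corresponds to the need for a lag at which $k$ does not vanish in [1].

Let $N,p\ge1$ be integers. We write $m\in\mathcal M(N,p)$ if the line can be divided into at most $N$ intervals on each of which $m$ is weakly monotone, and $m,m',\dots,m^{(p-1)}$ are Lipschitz with constant 1. Another constant only rescales the output. The aim is to recover $m$ on a fixed interval $[-R,R]$.

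We consider both known and unknown $\rho$. Define

$$J=\begin{cases}N+1,&\rho\text{ unknown and }N\ge3,\\ N,&\text{otherwise,}\end{cases}\qquad \nu=\begin{cases}2J,&N\text{ odd},\\2J-1,&N\text{ even},\end{cases}$$

$$\delta=n^{-1/\nu},\qquad \varepsilon_n=\max(\delta^p,n^{-1/2}).$$

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $N,p,\kappa,R$, unless stated otherwise. The standard normal measure is $\gamma$, and $\pi(A)=\min(\gamma(A),1-\gamma(A))$.

## III. Identification Algorithm

Consider the bounded vector function

$$\psi(x)=(1,\ e^{-x^2/2},\ xe^{-x^2/2},\ \dots,\ x^Ne^{-x^2/2}).$$

For a standard normal pair $(X,V)$ with correlation $\rho$, put $G_\rho(A)=E\{\psi(X)1_A(V)\}$. Completing the square gives

$$E\{X^je^{-X^2/2}\mid V=v\}=q_j(v)\,\omega_\rho(v),\qquad \omega_\rho(v)=\exp\Big(-\frac{\rho^2v^2}{4-2\rho^2}\Big),$$

where $q_j$ is a polynomial of degree $j$ with leading coefficient $\rho^j(2-\rho^2)^{-j-1/2}$. Thus, for $\rho\ge\kappa$, the monomials of degree at most $N$ are combinations of $q_0,\dots,q_N$ with bounded coefficients.

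To compare correlations $\rho_1\le\rho_2$ in $[\kappa,1-\kappa]$, set

$$r=\rho_1/\rho_2,\qquad s=\sqrt{1-r^2},\qquad\omega=\omega_{\rho_2}.$$

Take a Gaussian Markov chain $V,V',X$ of standard normal variables with successive correlations $r,\rho_2$. Then $(X,V)$ has correlation $\rho_1$. Conditioning on $V'$ proves the following lemma.

*Lemma 1:* For Borel sets $A_1,A_2$, let $\Delta=|G_{\rho_1}(A_1)-G_{\rho_2}(A_2)|$. Then $|\gamma(A_1)-\gamma(A_2)|\le\Delta$. Moreover,

$$\big|E\{Q(V')\omega(V')[1_{A_1}(V)-1_{A_2}(V')]\}\big|\lesssim\Delta$$

for every polynomial $Q$ of degree at most $N$ with coefficients bounded by 1.

Note that $\Delta$ does not change when both sets are replaced by their complements.

The algorithm uses $t_i=i$, that is, a record of length $T=n$. Call $y$ a *level* if $ny$ is an integer. Let $S$ range over the half-lines $(y,\infty)$ and $(-\infty,y]$, where $y$ is a level. Define

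$$\hat G(S)=\frac1n\sum_{i=1}^n\psi(X_i)1_S(Y_i),\qquad w(u)=\min\Big(1,\frac{u+\delta}{\sqrt\delta}\Big),$$

$$\mathcal C(\rho,m)=\sup_S\frac{|\hat G(S)-G_\rho(m^{-1}S)|}{w(\gamma(m^{-1}S))}.$$

The estimate is a pair $(\hat\rho,\hat m)\in[\kappa,1-\kappa]\times\mathcal M(N,p)$ such that

$$\mathcal C(\hat\rho,\hat m)\le\inf\mathcal C+n^{-1/2}. \tag{2}$$

If $\rho$ is known, it is held fixed in the minimization. The weight $w$ exploits the small variance of rare events, which matters for even $N$.

A measurable choice in (2) exists. The arrays $\{G_\rho(m^{-1}S)\}_S$ converge as $y\to\pm\infty$, so they form a separable set in the supremum norm. The criterion is continuous in that norm. We may therefore take the first suitable member of a dense sequence.

## IV. Optimality of the Algorithm

### A. Lower Bound

*Theorem 1:* Let an algorithm observe the whole input and $n$ readings, at instants that may depend on the input and on earlier readings. There is $c>0$ such that, for all large $n$ and every such algorithm $\tilde m$,

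$$\sup\Pr\{|\tilde m(0)-m(0)|\ge c\,\varepsilon_n\}\ge\tfrac14.$$

The supremum is over $m\in\mathcal M(N,p)$ and $k$ satisfying (1). For known $\rho$, the single impulse response $k_0(t)=te^{-t}$ suffices. For unknown $\rho$, multiples of $k_0$ suffice.

*Proof:* It is enough to find two systems whose values $m(0)$ differ by at least $2c\varepsilon_n$ and whose observations have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, every test between them then errs with probability at least $1/4$ under one of them.

For $k=k_0$, we have $\sigma_Z^2=3/4$ and $\rho=1-2/e>\kappa$. The characteristics $v$ and $v+n^{-1/2}/2$ give divergence $1/6$, and hence the bound $n^{-1/2}$. It remains to obtain $\delta^p$.

Take $\tau$ and the curves $a,b$ from Lemma 6 in the Appendix. Let $M_a:\mathbb R\to[0,1]$ be the continuous function with $M_a(a_i(z))=z$ for all $i,z$ that is constant on each interval outside the ranges of the $a_i$. It consists of $N$ ramps, alternately rising and falling, separated by plateaus. For $0\le z<1$,

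$$\{M_a>z\}=(a_1(z),a_2(z))\cup(a_3(z),a_4(z))\cup\cdots,$$

where the last interval is $(a_N(z),\infty)$ for odd $N$. Define $M_b$ likewise. Since $a\ne b$, we have $M_a\ne M_b$. By the binomial formula, a common translation preserves the assertions of Lemma 6, so we may assume $M_a(0)\ne M_b(0)$.

Let $h$ be a smooth increasing bijection of $[0,1]$ with all derivatives vanishing at both ends. Put $\beta=c_1\delta$ and $r=(1+\tau\beta^2)^{-1/2}$. The two systems are

$$k_1=rk_0,\qquad m_1(v)=c_0\beta^p\,h\big(M_a(v/(r\beta))\big),$$

$$k_2=k_0,\qquad m_2(v)=c_0\beta^p\,h\big(M_b(v/\beta)\big).$$

For small $c_0$ and large $n$, both satisfy our assumptions, and $|m_1(0)-m_2(0)|\asymp\beta^p$. If $J=N$, then $\tau=0$ and $k_1=k_2$.

Condition on the input and the earlier readings. Let $x$ be the output of the filter $k_0$ at the current instant. Up to a common bijection, the reading in the two systems is distributed as

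$$M_a(V/\beta+\sqrt\tau\,\xi)\qquad\text{and}\qquad M_b(V/\beta),$$

where $V\sim\mathcal N(x,3/4)$ and $\xi\sim\mathcal N(0,1)$ are independent. Let $F$ be the distribution function of $V$. On $[0,1)$, the two survival functions differ by

$$H(z)=\sum_{i=1}^N(-1)^i\big[EF(\beta a_i(z)+\beta\sqrt\tau\,\xi)-F(\beta b_i(z))\big].$$

Since $\frac56x^2-5v^2\le(v-x)^2\le\frac32x^2+3v^2$, we have

$$|F^{(j)}(v)|\lesssim e^{-x^2/2+3v^2}\quad(1\le j\le J+1),\qquad F'(v)\gtrsim e^{-x^2-2v^2}. \tag{3}$$

Expand $F$ at zero. By Lemma 6, the terms of order below $J$ cancel, and

$$H(z)=\frac{F^{(J)}(0)\beta^J}{J!}\big[\mu_J(a(z),\tau)-\mu_J(b(z),0)\big]+O(\beta^{J+1}e^{-x^2/2}).$$

The derivative of the remainder in $z$ obeys the same bound. Consequently $|H|+|H'|\lesssim\beta^Je^{-x^2/2}$. For odd $N$, the bracket is constant, and so $|H'|\lesssim\beta^{J+1}e^{-x^2/2}$.

Each law has a density on $(0,1)$ and atoms at 0 and 1. The densities differ by $|H'|$, and the atoms by $|H(0)|$ and $|H(1)|$. By (3), the density and both atoms of the second law are $\gtrsim\beta e^{-x^2}$. For odd $N$, the outer plateaus have different heights and contain $[-2,-1]$ and $[1,2]$, so both atoms are $\gtrsim e^{-x^2}$. Therefore, uniformly in $x$,

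$$\chi^2\lesssim\begin{cases}\beta^{2J-1},&N\text{ even},\\ \beta^{2J}+\beta^{2J+1},&N\text{ odd}.\end{cases}$$

By the chain rule, the divergence of the whole experiment is $\lesssim n\beta^\nu=c_1^\nu$. A small $c_1$ completes the proof. ∎

### B. Upper Bound

Call $A$ an *$N$-set* if $1_A$ agrees, except at finitely many points, with a step function having at most $N$ jumps. For $m\in\mathcal M(N,p)$, the set $\{m>y\}$ is an $N$-set, and $m=y$ at its jumps.

Let $d_1(A,x)\le\dots\le d_N(A,x)$ be the distances from $x$ to the jumps, truncated at 1. If there are fewer than $N$ jumps, the list is completed with ones. For $0<D\le1$, put

$$\Pi_D(A,x)=\prod_{i=1}^N\min(1,d_i/D),\qquad \Omega_D(A,x)=D\prod_{i=1}^N\max(D,d_i).$$

*Theorem 2:* For every $\alpha>0$, there are $C$ and $n_0$ such that estimate (2) satisfies

$$\Pr\Big\{\sup_{|v|\le R}|\hat m(v)-m(v)|>C\varepsilon_n\Big\}\le\alpha$$

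for all $n\ge n_0$, all $m\in\mathcal M(N,p)$, and all $k$ satisfying (1).

*Proof:* By Lemma 2 in the Appendix, with probability at least $1-\alpha$ both the true and the estimated pair have $\mathcal C\lesssim n^{-1/2}$. We work on this event and let constants depend on $\alpha$. Name the pairs $(\rho_1,m_1)$ and $(\rho_2,m_2)$ so that $\rho_1\le\rho_2$. For a level $y$, let $A_l=\{m_l>y\}$, and let $\Delta$ be as in Lemma 1.

Since $w\le1$, we have $|\gamma(A_1)-\gamma(A_2)|\le\Delta\lesssim n^{-1/2}\le\delta$. Applying the criterion to both half-lines then gives

$$\Delta\lesssim(n\delta)^{-1/2}(\pi(A_l)+\delta),\qquad l=1,2.$$

Let $N$ be even. If $d_N(A_l,x)<1$, then $A_l$ or its complement lies, up to finitely many points, within distance $d_N$ of $x$. Hence $\pi(A_l)\le d_N(A_l,x)$ always holds, and $(n\delta)^{-1/2}=\delta^{J-1}$. For odd $N$, we have $n^{-1/2}=\delta^J$. In both cases, for every level, every $x$, and $l=1,2$,

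$$\Delta\lesssim\min\big\{n^{-1/2},\ \delta^{J-1}\max(\delta,d_N(A_l,x))\big\}. \tag{4}$$

We may assume $p\le J$, since a larger $p$ shrinks the class without changing $\varepsilon_n$. Fix $|v|\le R$ and put $\varepsilon=\min(1,|m_1(v)-m_2(v)|)$. We must show $\varepsilon\lesssim\varepsilon_n$, so suppose $\varepsilon>\varepsilon_n$. For large $n$, there is a level $y_0$ in the middle third between $m_1(v)$ and $m_2(v)$.

*The case $J=N$.* Apply Lemma 3(d) at level $y_0$. For one of the two sets, say $A_l$, the distances from $v$ satisfy $d_1\cdots d_N\lesssim\Delta$. In particular, $d_1<1$ for large $n$. Interpolate $m_l$ at those of the $p$ nearest jumps whose distance from $v$ is less than 1. The interpolant is the constant $y_0$, and the remainder formula gives

$$\varepsilon/3\le|m_l(v)-y_0|\le d_1\cdots d_p.$$

For $p=N$, this is $\lesssim n^{-1/2}$. For $p<N$, (4) shows that either $d_N\le\delta$ or $d_1\cdots d_{N-1}\lesssim\delta^{N-1}$. The distances are ordered, so $d_1\cdots d_p\lesssim\delta^p$ in either event.

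*The case $J=N+1$.* Let $D$ be the largest of the numbers $\varepsilon^{1/p}$ and $|m_l^{(j)}(v)|^{1/(p-j)}$, where $l=1,2$ and $1\le j<p$. Then $\delta\le D\le1$ and $D^p\ge\varepsilon>n^{-1/2}$. Taylor's formula gives

$$|m_l^{(j)}|\le e^2D^{p-j}\quad\text{on }[v-2D,v+2D],\qquad1\le j\le p, \tag{5}$$

almost everywhere if $j=p$. Put $\eta=\varepsilon_n/D^p$. For every level and every $x$,

$$\Delta/\Omega_D(A_2,x)\lesssim\eta. \tag{6}$$

For $p=N+1$, this follows from the first bound in (4). For $p\le N$, the second bound makes the ratio $\lesssim(\delta/D)^N\le(\delta/D)^p$. Since $\varepsilon\le D^p$, the proof is complete whenever $\eta\gtrsim1$.

Let $g(u)=D^{-p}(m_1-m_2)(v+Du)$, so that $|g^{(p)}|\le2$. Taylor's formula and the equivalence of norms on polynomials yield

$$|g^{(j)}(0)|\lesssim t^{-j}\sup_{[-1,1]}|g|+t^{p-j},\qquad 0<t\le1,\quad 1\le j<p.$$

Hence there is $\theta=\theta(p)\in(0,1)$ such that $\sup_{[-1,1]}|g|\le\theta$ implies $|g^{(j)}(0)|\le1/2$ for $1\le j<p$.

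Suppose first that $|m_1(x)-m_2(x)|>\theta D^p$ for some $x$ with $|x-v|\le D$. Take a level in the middle third between these two values. By (5), an interval of length $\asymp D$ centered at $x$ lies in $A_1\setminus A_2$ or in $A_2\setminus A_1$. Lemma 3(a) and (6) give $\eta\gtrsim1$.

Otherwise $\varepsilon<D^p$, so the maximum defining $D$ is attained by a derivative of some order $j<p$. By the choice of $\theta$ and (5),

$$|m_l^{(j)}|\ge D^{p-j}/4\quad\text{on }I=[v-D/30,\ v+D/30],\qquad l=1,2. \tag{7}$$

The function $m_2$ is monotone on a subinterval of $I$ of length $|I|/N$. By (7), a $j$th finite difference shows that it varies by $\gtrsim D^p$ on the middle third of that subinterval. Thus, for large $n$, some level produces a jump of $A_2$ in $I$ at distance $\gtrsim D$ from all its other jumps. Lemma 3(b) and (6) give $\min(1,s^2/D^2)\lesssim\eta$.

If $s>D$, then $\eta\gtrsim1$. If $s\le D$, Lemma 3(c) at level $y_0$ gives $\Pi_D(A_l,v)\lesssim\eta$ for some $l$. By (7) and Rolle's theorem, $A_l$ has at most $j$ jumps in $I$. Every other factor of $\Pi_D$ is at least $1/30$. If there is no jump in $I$, then again $\eta\gtrsim1$. Otherwise, interpolation at the jumps in $I$, together with (5), gives

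$$\varepsilon/3\le|m_l(v)-y_0|\lesssim D^p\,\Pi_D(A_l,v)\lesssim D^p\eta=\varepsilon_n.$$

All constants are uniform in $v$, and the theorem follows. ∎

## V. Convergence Rates

Theorems 1 and 2 show that $\varepsilon_n$ is the minimax rate, with no logarithmic factor. For Lipschitz characteristics, the exponents are as follows.

| Branches $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\rho$ known | 1/2 | 1/3 | 1/6 | 1/7 | 1/10 | 1/11 |
| $\rho$ unknown | 1/2 | 1/3 | 1/8 | 1/9 | 1/12 | 1/13 |

The first column is not new in substance. A monotone characteristic can be read from the quantiles of the output, an idea used for Wiener systems in [10].

With one reading per unit of time, the order $T^{-1/3}$ obtained in [1] can be guaranteed on $\mathcal M(N,p)$ if and only if $3p\ge\nu$. The parametric order can be guaranteed if and only if $p\ge J$. Knowing the single number $\rho$ gives the same rate as knowing the whole linear part. Not knowing it worsens the rate exactly when $N\ge3$ and $p\le N$.

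The role of parity is visible in the proof of Theorem 1. For odd $N$, the discrepancy between the two systems can be moved into two atoms of large probability. For even $N$, one of these atoms is rare, and the same discrepancy is easier to detect.

## VI. Final Remarks

Our rates describe the worst case over a class. They do not exclude faster convergence for a fixed characteristic, and the lower bound does not apply to an output observed at infinitely many instants. On the other hand, its proof conditions on the input, so the two constructed systems remain equally hard to distinguish under any other input signal.

Estimate (2) uses $N$, $p$ and $\kappa$, and we make no claim about its computational cost. Its analysis relies on the Gaussian laws and on the absence of noise after the nonlinearity.

## Appendix

### A. The Wiener System

*Lemma 2:* Under (1), the true pair satisfies $E\,\mathcal C(\rho,m)\lesssim n^{-1/2}$.

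*Proof:* We use the following case of [11, Theorem 1(i)]. Let $\xi_1,\dots,\xi_n$ be centered jointly Gaussian vectors whose joint covariance matrix is at most $\Lambda$ times its block diagonal part. Then, for nonnegative measurable $f_i$,

$$E\prod_if_i(\xi_i)\le\prod_i\big(Ef_i(\xi_i)^\Lambda\big)^{1/\Lambda}.$$

For $\xi_i=(X_i,V_i)$, condition (1) bounds the absolute row sums of the covariance matrix. The diagonal blocks have eigenvalues at least $\kappa$. Thus we may take $\Lambda\asymp1$. For bounded centered $f$ and $|\lambda|\le1/(\Lambda\sup|f|)$, it follows that

$$E\exp\Big(\lambda\sum_if(\xi_i)\Big)\le\exp(n\Lambda\lambda^2Ef^2).$$

Consider $K$ centered functions bounded by a constant, with variances $\lesssim u$, where $u\ge1/n$. Taking $\lambda\asymp(nu)^{-1/2}$ and using Jensen's inequality, we get

$$E\max_f\Big|\frac1n\sum_if(\xi_i)\Big|\lesssim(1+\log K)\sqrt{u/n}. \tag{8}$$

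Define $\zeta(v)=\gamma\{x:m(x)<m(v)\}+\gamma\{x\le v:m(x)=m(v)\}$. Then $\zeta(V_i)$ is uniform on $[0,1]$. Up to a null set, each of the countably many sets $m^{-1}S$ equals $\{\zeta\le u\}$ or $\{1-\zeta\le u\}$, where $u=\gamma(m^{-1}S)$. The two families are treated alike, so we consider the first. Let $L(u)$ be the centered average of $\psi(X_i)1\{\zeta(V_i)\le u\}$.

For $u\ge1/n$, divide $[0,u]$ into $2^j$ equal cells, for each $0\le j\le\log_2(nu)$. Any $[0,u']\subset[0,u]$ is a union of at most one cell of each order and a part of one finest cell. The contribution of that part is bounded by a constant times the sum of $1/n$ and the absolute centered frequency of the cell. By (8),

$$E\sup_{u'\le u}|L(u')|\lesssim\sum_{j\ge0}(j+1)\sqrt{2^{-j}u/n}+1/n\lesssim\sqrt{u/n}.$$

Splitting the range of $u$ at the points $2^l\delta$, we obtain

$$E\sup_u\frac{|L(u)|}{w(u)}\lesssim n^{-1/2}+\sum_{l\ge0}\frac{\sqrt\delta}{2^l\delta}\sqrt{\frac{2^l\delta}{n}}\lesssim n^{-1/2}.\qquad∎$$

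The next lemma uses the notation of Lemma 1. For $s=0$, part (a) is a local form of the estimates in [8], [9].

*Lemma 3:* Let $A_1,A_2$ be $N$-sets and $f=1_{A_1}-1_{A_2}$. Let $|x|\le R+1$ and $0<D\le1$, and write $\Omega_D=\Omega_D(A_2,x)$.

(a) If $f$ is a nonzero constant on an interval of length $D$ centered at $x$, then $\Delta\gtrsim\Omega_D$.

(b) If $x$ is a jump of $A_2$ at distance at least $D$ from its other jumps, then $\Delta\gtrsim\min(1,s^2/D^2)\,\Omega_D$.

(c) If $f$ is a nonzero constant near $x$, then $\min_l\Pi_D(A_l,x)\lesssim\Delta/\Omega_D+s^2/D^2$.

(d) If $f$ is a nonzero constant near $x$, $|x|\le R$, and either $s=0$ or $N\le2$, then $\min_l\Pi_1(A_l,x)\lesssim\Delta$.

*Proof:* Let $a_i$ be the jumps of $A_2$, and put

$$P(u)=\prod_i\frac{u-a_i}{\max(1,|a_i-x|)}.$$

This polynomial has bounded coefficients. It has one sign on $A_2$ and the opposite sign on the complement. Lemma 1 therefore gives

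$$E\{|P(V')|\,\omega(V')\,|1_{A_1}(V)-1_{A_2}(V')|\}\lesssim\Delta. \tag{9}$$

Let $s>0$. For bounded $u'$, the density of $V$ given $V'=u'$ is $\gtrsim1/s$ within distance $2s$ of $u'$, because $1-r\le s^2$. Put $B=[x-s,x+s]$. Suppose that $B_1,B_2\subset B$, that $1_{A_1}$ is constant on $B_1$, and that $1_{A_2}$ takes the opposite value throughout $B_2$. Then (9) implies

$$\Delta\gtrsim\frac{|B_1|}{s}\int_{B_2}|P|. \tag{10}$$

Integrals of $|P|$ will be bounded below by Lemma 4.

*(a)* Call the interval $I$. Taking complements if necessary, assume $I\subset A_1\setminus A_2$. If $s\le D$, including $s=0$, then $\Pr\{V\in I\mid V'=u'\}\gtrsim1$ for $u'\in I$. Thus (9) gives $\Delta\gtrsim\int_I|P|\gtrsim\Omega_D$.

If $s>D$, apply (10) as follows.

- If $|B\cap A_1|\ge s$, take $B_1=B\cap A_1$ and $B_2=I$.
- If $|B\setminus A_2|\ge s$, take $B_1=I$ and $B_2=B\setminus A_2$.
- Otherwise take $B_1=B\setminus A_1$ and $B_2=B\cap A_2$, both of measure at least $s$.

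The resulting lower bounds are of orders $\Omega_D$, $(D/s)\Omega_s$ and $\Omega_s$. Each is at least $\Omega_D$.

*(b)* Assume $s>0$ and let $t=\min(s,D)$. Let $B_1$ be the larger of $B\cap A_1$ and $B\setminus A_1$. One of $(x-t,x)$ and $(x,x+t)$ can serve as $B_2$. Hence $\Delta\gtrsim\Omega_t=(t/D)^2\Omega_D$.

*(c)* Take $q$ from Lemma 5, applied to the sets $(A_l-x)/D$. Fix a smooth $\chi\ge0$ equal to 1 on $[-2,2]$ and vanishing outside $[-3,3]$. Put $F(u)=(q\chi)((u-x)/D)$ and $H=F\omega$. Then

$$D\min_l\Pi_D(A_l,x)\lesssim\int Hf\,d\gamma=S_1+S_2, \tag{11}$$

where

$$S_1=\int_{A_1}(H-T_rH)\,d\gamma,\qquad S_2=E\{H(V')[1_{A_1}(V)-1_{A_2}(V')]\},$$

and $T_rH(u)=E\{H(V')\mid V=u\}$. The operator $T_r$ is the Ornstein–Uhlenbeck semigroup at time $\log(1/r)\lesssim s^2$. This semigroup is contractive, so

$$|S_1|\lesssim s^2\|H''-uH'\|_{L^1(\gamma)}\lesssim s^2/D.$$

To bound $S_2$, write $P=P_0P_1$, where $P_0=\prod(u-a_i)$ runs over the jumps with $|a_i-x|\le4D$. Let $j$ be their number. On $[x-3D,x+3D]$, we have $|P_1|\asymp\Omega_D/D^{j+1}$, and every root of $P_1$ is at distance at least $D$. Hence $F/P_1$, extended by zero, is smooth, and its derivatives of orders $0,\dots,j$ are $\lesssim D/\Omega_D$.

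Newton's interpolation formula at the roots of $P_0$ gives $F/P_1=Q_0+P_0\varphi$, with $\deg Q_0<j$ (and $Q_0=0$ if $j=0$). The coefficients of $Q_0$ and $\sup|\varphi|$ are $\lesssim D/\Omega_D$. Thus

$$F=Q_0P_1+P\varphi.$$

Lemma 1 for the first term and (9) for the second give $|S_2|\lesssim D\Delta/\Omega_D$. This proves (c).

*(d)* Take $D=1$, so that $\Omega_D=1$. For $s=0$, use (c). Now let $N\le2$. If $d_1(A_2,x)=1$, then (a) gives $\Delta\gtrsim d_1(A_1,x)\ge\Pi_1(A_1,x)$. We may therefore assume that $A_2$ has a jump $a$ with $|a-x|<1$.

The function $H-T_rH$ has $\gamma$-mean zero and, by contractivity, supremum norm $\lesssim s^2$. Hence

$$|S_1|\lesssim s^2\pi(A_1)\le s^2\pi(A_2)+\Delta.$$

Let $\ell$ be the distance from $a$ to the other jump $a'$ of $A_2$, truncated at 1. Put $\ell=1$ if there is no other jump. Then $\pi(A_2)\le\ell$. By (11), it suffices to prove $s^2\ell\lesssim\Delta$.

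For $s\le\ell$, this is (b) at the point $a$ and scale $\ell$. For $s>\ell$, we may assume, after taking complements, that $A_2$ is the interval of length $\ell$ between $a$ and $a'$. Put

$$Q(u)=(u-a)(u-a')-s^2/4.$$

The law of $V'$ given $V$, reweighted by $\omega$, is normal with variance at least $s^2/2$. The mean of $Q$ under that law is at least $s^2/2-\ell^2/4-s^2/4\ge0$. Thus $E\{Q(V')\omega(V')1_{A_1}(V)\}\ge0$. Since $Q\le-s^2/4$ on $A_2$, Lemma 1 gives $\Delta\gtrsim s^2\ell$. ∎

### B. General Results

*Lemma 4:* Let $P(u)=\prod_i(u-c_i)/\max(1,|c_i-x|)$ have at most $N$ factors, with real $c_i$. If $0<t\le1$, $B\subset[x-2t,x+2t]$ and $|B|\ge t$, then

$$\int_B|P|\gtrsim t\prod_i\max\big(t,\min(1,|c_i-x|)\big).$$

*Proof:* Remove from $B$ the points within $t/(4N)$ of a root. A set of measure at least $t/2$ remains. On it, $|u-c_i|\ge t/(4N)$ and $|u-c_i|\ge|c_i-x|-2t$. Hence $|u-c_i|\gtrsim\max(t,|c_i-x|)$, and the assertion follows. ∎

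*Lemma 5:* Let $A_1,A_2$ be $N$-sets such that $f=1_{A_1}-1_{A_2}$ is a nonzero constant near 0. There is a polynomial $q$ of degree at most $N$, with coefficients bounded in terms of $N$, such that $qf\ge0$ almost everywhere and

$$\int_{-2}^2qf\gtrsim\sqrt{\Pi_1(A_1,0)\,\Pi_1(A_2,0)}.$$

*Proof:* Ignoring finitely many points, let $I_0,I_1,\dots$ be the maximal intervals on which $f$ is a nonzero constant, with $0\in I_0$. Each finite endpoint is a jump of one of the sets, and an endpoint shared by two intervals is a jump of both. There are at most $2N$ jumps and two infinite ends, so there are at most $N+1$ intervals.

Put $e_i=\min(1,\sup_{I_i}|u|)$. For a bounded interval, $e_i^2$ is at least the product of the truncated distances of its endpoints from 0. For an unbounded one, $e_i=1$. The remaining jumps contribute factors at most 1. Therefore

$$\prod_ie_i^2\ge\Pi_1(A_1,0)\,\Pi_1(A_2,0).$$

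For $i\ne0$, let $c_i$ be the endpoint of $I_i$ nearest to 0. Include the factor $(u-c_i)/\max(1,|c_i|)$ in $q$ exactly when $f$ has opposite signs on $I_i$ and on the next of these intervals toward 0. With a suitable overall sign, $qf\ge0$.

Call $I_i$ *close* if $\operatorname{dist}(0,I_i)\le\min(1,|I_i|)$. The interval $I_0$ is close. Let $t$ be the largest value of $\min(1,|I_i|)$ among the close intervals. One of them contains an interval of length $t$ inside $[-2t,2t]$. By Lemma 4,

$$\int_{-2}^2qf\gtrsim t\prod_{i\ne0}\max\big(t,\min(1,|c_i|)\big).$$

Finally, $e_0\le t$. For the other close intervals $e_i\le2t$, and for the rest $e_i\le2\min(1,|c_i|)$. The right side is thus $\gtrsim\prod_ie_i$. ∎

Call a smooth curve $a:[0,1]\to\mathbb R^N$ *admissible* if the ranges of $a_1,\dots,a_N$ are disjoint and in increasing order, and $(-1)^{i+1}a_i'>0$. For a standard normal $\xi$, define

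$$\mu_j(a,\tau)=\sum_{i=1}^N(-1)^iE(a_i+\sqrt\tau\,\xi)^j.$$

These are polynomials in $(a,\tau)$.

*Lemma 6:* Let $J=N$, or let $J=N+1$ and $N\ge3$. There are admissible curves $a\ne b$ and a number $\tau\ge0$, with $\tau=0$ if $J=N$, such that

$$\mu_j(a(z),\tau)-\mu_j(b(z),0)$$

vanishes for $j<J$. If $N$ is odd, this difference is also independent of $z$ for $j=J$.

*Proof:* Put $a_i^0=i-(N+1)/2$ and $\sigma_i=(-1)^{i+1}$. It suffices to construct the curves near $z=0$, with distinct initial points close to $a^0$ and initial velocities close to $\sigma$. Rescaling the parameter then makes them admissible.

Up to nonzero row and column factors, the Jacobian of $\mu=(\mu_1,\dots,\mu_N)(\cdot,0)$ is a Vandermonde matrix. Thus $\mu$ has a smooth local inverse at $a^0$. For $J=N$, take

$$a(z)=a^0+z\sigma,\qquad b(z)=\mu^{-1}\big(\mu(a(z))+(0,\dots,0,\lambda)\big)$$

with a small $\lambda\ne0$.

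For $J=N+1$, define near $(a^0,0)$

$$B(a,\tau)=\mu^{-1}\big(\mu_1(a,\tau),\dots,\mu_N(a,\tau)\big),\qquad\dot B=\partial_\tau B(a,0).$$

Then $B(a,0)=a$. Differentiation in $\tau$ shows that, for every polynomial $q$ of degree less than $N$,

$$\sum_i(-1)^i\big[\tfrac12q'(a_i)-q(a_i)\dot B_i\big]=0. \tag{12}$$

Taking $q(u)=u$ for odd $N$, and $q(u)=u^2$ for even $N$, shows that $\dot B\ne0$. This is where $N\ge3$ is used. Hence $B(a^0,\tau)\ne a^0$ for small $\tau>0$. For even $N$, the curves $a(z)=a^0+z\sigma$ and $b(z)=B(a(z),\tau)$ have the required properties.

For odd $N$, consider

$$\Gamma(a,\tau)=\frac{\mu_{N+1}(a,\tau)-\mu_{N+1}(B(a,\tau),0)}{\tau},$$

which extends smoothly to $\tau=0$. Its value there is $N+1$ times the left side of (12) with $q(u)=u^N$. By (12), we may replace $u^N$ by $P_a(u)=\prod_i(u-a_i)$. This gives

$$\Gamma(a,0)=-\frac{N+1}{2}\sum_i|P_a'(a_i)|.$$

This function is nonzero and homogeneous of degree $N-1$, so its gradient at $a^0$ does not vanish. It is also invariant under $a\mapsto(-a_N,\dots,-a_1)$. Since $N$ is odd, this map fixes $a^0$ and sends $\sigma$ to $-\sigma$. The gradient is therefore orthogonal to $\sigma$.

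By continuity and the implicit function theorem, for small $\tau>0$ the level surface of $\Gamma(\cdot,\tau)$ through $a^0$ contains a smooth curve $a(z)$ with $a(0)=a^0$ and $a'(0)$ close to $\sigma$. Taking $b(z)=B(a(z),\tau)$ completes the proof. ∎
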